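\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pay}{\mathit{Pay}}
\newcommand{\val}{\mathit{eVal}}
\newcommand{\risk}{\mathit{risk}}
\newcommand{\rval}{\mathit{rVal}(\tau,\alpha)}
\newcommand{\topic}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{A Short Convergence Proof for Risk-Aware Planning in POMDPs\\
with Discounted-sum Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
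In a partially observable Markov decision process (POMDP), one may ask for the
largest expected payoff among the policies that fall below a given threshold
with at most a given probability. Chatterjee, Elgy\"utt, Novotn\'y and
Rouill\'e introduced the online algorithm RAMCP for this problem. Their main
theorem says that, with growing search time, RAMCP respects the risk bound and
attains the optimum. We give a short proof whose only probabilistic input is
the strong law of large numbers. It works for every positive exploration
constant, and only the first search has to be long. The published statement
needs two corrections, which we justify by examples: the linear program of
RAMCP must offer all actions, and when optimal policies differ in risk, the
limit of the risk must be read as a limit superior.
\end{abstract}

\section{Introduction}

\topic{Expectation Optimization with Probabilistic Guarantees.}
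A policy with high expected payoff may still do badly on most runs. The
\emph{expectation optimization with probabilistic guarantee} (EOPG)
problem~\cite{CENR} therefore fixes a threshold $\tau$ and a risk bound
$\alpha$. It maximizes the expected discounted payoff over the policies whose
payoff is below $\tau$ with probability at most $\alpha$.

\topic{RAMCP and Its Convergence.}
Before each move, RAMCP explores the tree of histories with
POMCP~\cite{SV}, solves a linear program on the explored part, and passes a new
risk bound to the next move. Theorem~1 of~\cite{CENR} asserts that this
procedure is asymptotically feasible and, for a suitable exploration constant,
asymptotically optimal. The difficulty is that each move inherits both its risk
bound and its search tree from earlier moves, and both vary with the timeout.

\topic{Previous Results.}
Two earlier arguments are closest to ours.
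\begin{compactenum}
\item \emph{The original proof.} In~\cite{CENR}, a chain of lemmas identifies
the limit of the explored tree and of its risk estimates. A further lemma
argues that the first action distribution converges, and two inductions on the
horizon restart the algorithm after one move. Exploration and convergence of
the value estimates are imported from the analyses of UCT and
POMCP~\cite{KS,SV}; the former is now known to have a gap~\cite{SXX}. We know
of no other proof of the theorem.
\item \emph{Consistency of a single search.} Dong, Wang and Ross~\cite{DWR}
prove almost sure convergence of Monte Carlo UCB, in particular on
finite-horizon MDPs, by backward induction and the strong law. The first two
steps of our Lemma~\ref{lem:search} are a version of this argument for trees.
We give them in full and claim no novelty for their conclusion.
\end{compactenum}

\topic{Our Contributions.}
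\begin{compactenum}
\item \emph{A short proof.} Once the randomness of the search is fixed, later
searches only replay what the first search would have done had it continued.
So the estimates stay $\eps$-accurate throughout the execution
(Lemma~\ref{lem:search}). With such estimates, one move loses at most $2\eps$
of the constrained optimum and does not raise the expected risk bound
(Lemma~\ref{lem:step}). Summing over the moves gives the theorem. The algorithm
is never restarted, and neither the action distributions nor the inherited risk
bounds need to converge.
\item \emph{A stronger conclusion.} Every exploration constant $K>0$ works, and
the timeouts after the first one are arbitrary.
\item \emph{Corrections.} Read literally, the published theorem is false. Its
linear program omits actions that cannot reach the threshold, although optimal
policies may need them. We restore these actions, and we also determine the
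limit reached without this repair. Moreover, ties can make the risk oscillate.
We bound its limit superior by $\alpha$ in all cases, and prove convergence
whenever the optimal policies share one risk. Section~\ref{sec:original} gives
the examples and lists four minor points in our reading of~\cite{CENR}.
\end{compactenum}

\head{Related Works.}
Treating the remaining risk bound as a state variable is a standard device in
constrained control~\cite{CB,CP,HKF}. Kure\v{c}ka et al.~\cite{KNNU} base the
safety of their algorithm T-UCT on two properties: the bound stays feasible,
and it does not grow in expectation. Lemma~\ref{lem:step} has the same two
properties and adds a third for the payoff. They also report that their version
of RAMCP for constrained MDPs can violate the second property; we claim it only
for the update rule stated below, after an accurate search. The logarithmic
count of suboptimal choices goes back to~\cite{ACF}, and sampling from lists
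drawn in advance is the stack-of-rewards model~\cite[Section~4.6]{LS}. Pathwise
inductions for tree search also appear in~\cite{LKLB} for simultaneous-move
games and in~\cite{Li} for trees with fixed rewards.

\section{Preliminaries}

\begin{definition}[POMDPs]
A POMDP consists of finite sets of states, actions and observations, an initial
distribution on states, transition probabilities $\delta(s'\mid s,a)$,
observation probabilities $\mathcal O(o\mid s')$, and rewards $r(s,a)$. We fix
a POMDP, a horizon $N$ and a discount factor $0<\gamma<1$.
\end{definition}

\head{Histories \& Beliefs.}
A \emph{history} is a sequence $h=a_1o_1\dots a_io_i$ whose observations have
positive probability given its actions. Its length is $|h|=i$, and its
\emph{belief} is the conditional distribution of the current state. Let
$p(o\mid h,a)$ be the probability of observing $o$ when $a$ is played after
$h$. The histories of length at most $N$ are the \emph{nodes} of a finite tree,
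rooted at the empty history $h_0$. Nodes of length $N$ are \emph{leaves}, and
the others are \emph{inner}. The children of an inner node $h$ are the $hao$
with $p(o\mid h,a)>0$. The nodes \emph{below} $h$ are $h$ and its descendants.

\head{Discounted Payoff.}
As in~\cite{CENR}, rewards are \emph{observable}: $r(s,a)$ has a common value
$r(h,a)$ for all $s$ in the support of the belief of $h$. Put $\pay(h_0)=0$ and
$\pay(hao)=\pay(h)+\gamma^{|h|}r(h,a)$. A leaf $z$ is \emph{good} if
$\pay(z)\ge\tau$, and \emph{bad} otherwise.

\head{Policies.}
A \emph{policy} $\pi$ gives a distribution on actions at each inner node.
Started at $h$, it leads to a random leaf $Z$, and we write
\[
\val(\pi,h)=\E^\pi_h[\pay(Z)],\qquad \risk(\pi,h)=\Prb^\pi_h(Z\text{ is bad}).
\]
Both are continuous on the compact set of policies, so all extrema below are
attained. The unconstrained optimum $v(h)=\max_\pi\val(\pi,h)$ equals $\pay(h)$
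at a leaf. At an inner node,
\[
v(h)=\max_a q(h,a),\qquad\text{where}\quad
q(h,a)=\sum_o p(o\mid h,a)\,v(hao).
\]

\head{EOPG Problem.}
A pair $(h,\beta)$ with $\beta\in[0,1]$ is \emph{feasible} if some policy has
risk at most $\beta$ from $h$. For such a pair let
\[
W(h,\beta)=\max\{\val(\pi,h):\risk(\pi,h)\le\beta\}.
\]
Note that $W(h,1)=v(h)$. A \emph{feasible solution} of the EOPG problem is a
policy with $\risk(\pi,h_0)\le\alpha$. It is \emph{optimal} if its expected
payoff is $\rval=W(h_0,\alpha)$.

\section{Risk-Aware POMCP}\label{sec:ramcp}

RAMCP keeps a current root $h$ and a risk bound $\beta$, initially $h_0$ and
$\alpha$. Each of its $N$ rounds consists of a search, the selection of an
action, and the playing of that action. We model a growing timeout by requiring
the first search to complete at least $T$ simulations and letting $T\to\infty$.
Later searches may have any finite length.

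\head{RAMCP: Search Phase.}
Each inner node $g$ of the \emph{search tree} stores counters $n(g)$, $n(g,a)$
and estimates $V(g,a)$. A \emph{simulation} walks from the current root to a
leaf, drawing the observation after $g$ and $a$ from $p(\cdot\mid g,a)$. At a
node $g$ of the search tree it plays an action maximizing
\begin{equation}\label{eq:ucb}
V(g,a)+K_g\sqrt{\frac{\log n(g)}{n(g,a)}},\qquad K_g=\gamma^{|g|}K.
\end{equation}
The index is $+\infty$ if $n(g,a)=0$, and ties are broken by a fixed order. If
the simulation meets an inner node outside the search tree, it inserts that
node and finishes with uniformly random actions (a \emph{rollout}).

Wherever \eqref{eq:ucb} was used, the simulation then increments $n(g)$ and
$n(g,a)$, and adds $(\pay(z)-V(g,a))/n(g,a)$ to $V(g,a)$, where $z$ is the leaf
reached. If $z$ is good, it joins a set $G$, and its missing ancestors are
inserted in the search tree. The initial statistics of an inserted node will
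not matter. The nodes with a leaf of $G$ below them form the \emph{explicit
tree}.

We measure all payoffs from $h_0$. Thus $V(g,a)$ is $\pay(g)$ plus
$\gamma^{|g|}$ times the estimate stored in~\cite{CENR}. This explains the
factor in $K_g$, changes no decision, and makes threshold updates unnecessary.

\topic{Fixing the Randomness.}
For each pair $(g,a)$, draw in advance an infinite list of independent
observations with law $p(\cdot\mid g,a)$. The $k$-th simulation that plays $a$
at $g$ reads the $k$-th entry. This leaves the law of the algorithm unchanged.
Let $\omega$ consist of these lists and all other internal randomness (rollouts,
clock, solver), except for the draws of the actions actually played. It is
independent of the real environment.

\begin{lemma}\label{lem:search}
Let $K>0$. For almost every $\omega$ and every $\eps>0$ there is
$T_0=T_0(\omega,\eps)$ such that, if $T\ge T_0$, then whenever RAMCP selects an
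action,
\begin{compactenum}[(a)]
\item $G$ contains every good leaf below the current root;
\item $|V(g,a)-q(g,a)|\le\eps$ for all inner nodes $g$ below the current root
and all actions $a$.
\end{compactenum}
\end{lemma}

\begin{proof}
By the strong law, almost surely each $o$ has limiting frequency $p(o\mid g,a)$
in the list of $(g,a)$, for all $g$ and $a$. Fix such an $\omega$, and consider
the \emph{endless search}, in which the first search never stops. Each rollout
begins with an insertion, so all but finitely many simulations use
\eqref{eq:ucb} throughout. The estimates stay bounded.

\emph{Step 1: every node is visited infinitely often.} This holds for $h_0$.
Suppose it holds for an inner node $g$. Divided by $K_g\sqrt{\log n(g)}$, the
index~\eqref{eq:ucb} becomes $n(g,a)^{-1/2}+o(1)$. This tends to $0$ for an
action chosen infinitely often, and stays bounded away from $0$ in the limit
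for any other action. An action of the first kind exists, and it could not keep
beating one of the second kind. So every action is chosen infinitely often at
$g$, and every child of $g$ is visited infinitely often.

\emph{Step 2: the estimates converge.} We show by induction from the leaves
that the mean payoff of the simulations through $g$ tends to $v(g)$. At a leaf
this is trivial. At an inner node, the simulations that play $a$ continue to
$gao$ with limiting frequency $p(o\mid g,a)$. By induction their mean payoff
tends to $q(g,a)$, and hence so does $V(g,a)$. If $\Delta=v(g)-q(g,a)>0$, then
$V(g,a)$ eventually trails the estimate of an optimal action by more than
$\Delta/2$. From then on $a$ is chosen only if its bonus in \eqref{eq:ucb}
exceeds $\Delta/2$, so $n(g,a)=O(\log n(g))$. Suboptimal actions thus take a
vanishing share of the visits, which completes the induction.

\emph{Step 3: later searches replay the endless one.} By Steps 1 and 2, there
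is $T_0$ such that, from simulation $T_0$ of the endless search onwards, all
inner nodes are in the search tree and (a), (b) hold with root $h_0$. Let
$T\ge T_0$. Then (a) persists in the real execution. Call the statistics and
list positions of the nodes below $h$ the \emph{configuration} at $h$. We claim
that the configuration at the current root is always one that the endless
search has there at some time $t\ge T_0$; this gives (b).

The claim holds after the first search, and it survives moving the root to a
child. Now run one simulation from the root $h$. After time $T_0$, only
simulations through $h$ change the configuration at $h$. The change is
determined by that configuration, whether the simulation starts at $h$ or above
it. So we obtain the configuration that the endless search has after its next
visit to $h$, and this visit exists by Step~1.
\end{proof}

\head{RAMCP: Action Selection.}
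Let $U(g)=\min_\pi\Prb^\pi_g(Z\notin G)$; RAMCP maintains this number by
dynamic programming. The \emph{closure} of the explicit tree is obtained by
adding all children of its inner nodes. (Here we depart from~\cite{CENR}; see
Example~\ref{ex:closure}.) The terminal nodes of the closure form the
\emph{frontier}. A walk from an explicit node meets the frontier in exactly one
node $F$, and it ends in $G$ if and only if $F\in G$. For a frontier node $f$,
put $\hat V(f)=\pay(f)$ if $f$ is a leaf, and $\hat V(f)=\max_aV(f,a)$
otherwise.

At $(h,\beta)$, the following rules determine the action and the bound $\beta'$
that will be used at the next root $h'$.
\begin{compactenum}[(i)]
\item If $\beta=1$ or $U(h)=1$, take an action maximizing $V(h,a)$, and set
$\beta'=1$.
\item If $U(h)\le\beta<1$, solve the linear program of a constrained
MDP~\cite{Altman} to find a policy $\pi$ on the closure that
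\[
\text{maximizes }\ \E^\pi_h[\hat V(F)]\quad\text{subject to}\quad
\Prb^\pi_h(F\notin G)\le\beta .
\]
Draw the action from $\pi(h)$, and set $\beta'=\Prb^\pi_{h'}(F\notin G)$.
\item If $\beta<U(h)<1$, take an action minimizing $\sum_op(o\mid h,a)U(hao)$,
and set $\beta'=0$.
\end{compactenum}
Ties in these rules may be resolved arbitrarily. In the next lemma,
expectations are over the selected action and the real observation.

\begin{lemma}\label{lem:step}
Suppose that $(h,\beta)$ is feasible and that (a) and (b) hold. Then
$(h',\beta')$ is feasible,
\[
\E[\beta']\le\beta,\qquad\text{and}\qquad
\E[W(h',\beta')]\ge W(h,\beta)-2\eps .
\]
\end{lemma}

\begin{proof}
If $\beta=1$, then $\beta'=1$, and by (b) the action $a$ of rule (i) satisfies
$\E[W(h',1)]=q(h,a)\ge v(h)-2\eps$.

Let $\beta<1$. By (a), the event $F\notin G$ is exactly the event that $Z$ is
bad. So feasibility gives $U(h)\le\beta$, and rule (ii) applies. Extend its
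policy $\pi$ by playing optimally, without constraint, from each frontier node.
Then $\beta'=\risk(\pi,h')$. Hence $\pi$ witnesses that $(h',\beta')$ is
feasible, and
\[
\E[\beta']=\risk(\pi,h)\le\beta,\qquad
\E[W(h',\beta')]\ge\E[\val(\pi,h')]=\val(\pi,h).
\]
A policy $\rho$ attaining $W(h,\beta)$ satisfies the constraint in (ii), and
$|\hat V-v|\le\eps$ on the frontier by (b). Therefore
\[
W(h,\beta)\le\E^\rho_h[v(F)]\le\E^\rho_h[\hat V(F)]+\eps
\le\E^\pi_h[\hat V(F)]+\eps\le\E^\pi_h[v(F)]+2\eps=\val(\pi,h)+2\eps .
\qedhere
\]
\end{proof}

\head{RAMCP: Playing an Action.}
RAMCP plays the selected action $a$, observes $o$, and moves to $(h',\beta')$
with $h'=hao$, keeping the data below $h'$. For fixed $\omega$ and $T$, its
data and its action distribution are functions of the current history. So it
acts as an ordinary policy, which we denote by $\sigma_{\omega,T}$.

\begin{theorem}\label{thm:main}
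Let the EOPG problem have a feasible solution, and let $K>0$. As $T\to\infty$,
the expected payoff of RAMCP converges to $\rval$, and the probability of a
payoff below $\tau$ has limit superior at most $\alpha$. If all optimal
solutions have the same risk, this probability converges to that risk.
\end{theorem}

\begin{proof}
Fix $\eps>0$, an $\omega$ as in Lemma~\ref{lem:search}, and
$T\ge T_0(\omega,\eps)$. Let $(h_t,\beta_t)$ be the pair after $t$ moves. By
Lemma~\ref{lem:step}, all these pairs are feasible. At the leaf $h_N$ this
means that $\beta_N=1$ if $h_N$ is bad, and $W(h_N,\beta_N)=\pay(h_N)$. Summing
the inequalities of the lemma over the $N$ moves gives
\[
\risk(\sigma_{\omega,T},h_0)\le\E[\beta_N]\le\alpha,\qquad
\val(\sigma_{\omega,T},h_0)=\E[W(h_N,\beta_N)]\ge\rval-2N\eps .
\]
By the first inequality $\sigma_{\omega,T}$ is a feasible solution, so its
expected payoff is also at most $\rval$.

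Thus, for almost every $\omega$, the policy $\sigma_{\omega,T}$ is feasible for
all large $T$, and its expected payoff tends to $\rval$. By continuity, every
accumulation point of these policies is an optimal solution. So if the optimal
solutions share one risk, the risk of $\sigma_{\omega,T}$ tends to it. Payoffs
and risks are bounded, and averaging over $\omega$ proves all three claims.
\end{proof}

\begin{remark}[Binding constraints]
If $\rval<v(h_0)$, every optimal solution has risk exactly $\alpha$. Otherwise
it could be improved by switching at the outset, with small probability, to an
unconstrained optimum; such a mixture is equivalent to a policy, since policies
see the whole history. In this case the risk of RAMCP converges to $\alpha$.
\end{remark}

The anytime guarantee of~\cite{CENR} follows from a similar telescoping
argument, given in Appendix~\ref{app:anytime}.

\begin{theorem}\label{thm:anytime}
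For any timeouts, let $u$ be the value of $U(h_0)$ after the first search.
Conditionally on that search, the payoff of RAMCP is below $\tau$ with
probability at most $\max\{u,\alpha\}$.
\end{theorem}

\section{Relationship to the Original Statement}\label{sec:original}

\head{Reading the Pseudocode.}
In four places we follow the evident intent of~\cite{CENR} rather than its
formulas. Each simulation draws a fresh state from the belief of the root, as
in POMCP. The accumulated payoff that is compared with the threshold is
discounted. The ``risk vector'' holds conditional probabilities of failure, not
of success. Finally, an execution collects $N$ rewards, and $\rval$ refers to
the same horizon.

The two remaining differences are substantive. Both show up in a perfectly
observable MDP with $N=2$, $\gamma=\frac12$ and two actions, \emph{safe} and
\emph{gamble}. The first reward is $0$. \emph{Safe} leads to a state with
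reward $0$. \emph{Gamble} leads with equal probability to a state with reward
$2$ or a state with reward $-2c$. The second action has no effect. So
\emph{safe} pays $0$, and \emph{gamble} pays $1$ or $-c$.

\head{The Closure.}
The linear program in~\cite{CENR} allows an action at an explicit node only if
that action has an explicit child. This can destroy optimality.

\begin{example}\label{ex:closure}
Let $c=3$, $\tau=1$ and $\alpha=\frac78$. Gambling with probability $x$ has
risk $1-x/2$ and expected payoff $-x$, so $\rval=-\frac14$. No good leaf lies
below \emph{safe}, so the published closure never allows it. For every $K>0$,
the search finds a good leaf with probability tending to $1$. Then
$U(h_0)=\frac12$, rule (ii) applies, and the algorithm gambles with certainty.
Its expected payoff tends to $-1$.
\end{example}

Our proof also shows what the published closure does achieve. Call a policy
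\emph{persistent} if, at every inner node with a good leaf below it, it uses
only actions with a good leaf below them. For $\alpha=1$ the closure is never
used, so only $\alpha<1$ is of interest.

\begin{proposition}\label{prop:printed}
With the published closure, Theorem~\ref{thm:anytime} holds unchanged. For
$\alpha<1$, Theorem~\ref{thm:main} holds with $\rval$ and optimality taken over
persistent policies. In particular, the algorithm is asymptotically optimal
exactly when some optimal solution is persistent.
\end{proposition}

\head{The Limit of the Risk.}
In~\cite{CENR} the risk is said to converge to a number at most $\alpha$, with
no condition on how ties are resolved. In this generality the limit need not
exist, with either closure.

\begin{example}\label{ex:ties}
Let $c=1$, $\tau=0$ and $\alpha=\frac12$, and let the counters of the losing
state start at zero. Its estimates are then eventually exact. From that time
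on, both actions solve the linear program, with payoff $0$ and risks $0$ and
$\frac12$. If the tie goes to \emph{safe} for even $T$ and to \emph{gamble} for
odd $T$, the risk accumulates at both values.
\end{example}

When optimal solutions differ in risk, we make no claim about the existence of
the limit for any particular solver.

\section{Conclusion}

The convergence of RAMCP rests on two facts: its estimates become and remain
accurate, and accurate estimates cost at most $2\eps$ per move. Both have short
direct proofs, and together they give the theorem for every positive
exploration constant once the linear program offers all actions. The argument
is asymptotic and gives no bound on the search time required.

\begin{thebibliography}{99}\small

\bibitem{Altman} E.~Altman. \emph{Constrained Markov Decision Processes}.
Chapman \& Hall/CRC, 1999.

\bibitem{ACF} P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of
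the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.

\bibitem{CENR} K.~Chatterjee, A.~Elgy\"utt, P.~Novotn\'y and O.~Rouill\'e.
Expectation optimization with probabilistic guarantees in POMDPs with
discounted-sum objectives. In \emph{IJCAI}, 2018. arXiv:1804.10601.

\bibitem{CB} R.~C. Chen and G.~L. Blankenship. Dynamic programming equations
for discounted constrained stochastic control. \emph{IEEE Transactions on
Automatic Control}, 49, 2004.

\bibitem{CP} Y.-L. Chow and M.~Pavone. Stochastic optimal control with dynamic,
time-consistent risk constraints. In \emph{American Control Conference}, 2013.
arXiv:1511.06980.

\bibitem{DWR} Z.~Dong, C.~Wang and K.~Ross. On the convergence of Monte Carlo
UCB for random-length episodic MDPs. arXiv:2209.02864, 2022.

\bibitem{HKF} V.~A. Huynh, L.~Kogan and E.~Frazzoli. A martingale approach and
time-consistent sampling-based algorithms for risk management in stochastic
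optimal control. arXiv:1312.7602, 2013.

\bibitem{KS} L.~Kocsis and C.~Szepesv\'ari. Bandit based Monte-Carlo planning.
In \emph{ECML}, 2006.

\bibitem{KNNU} M.~Kure\v{c}ka, V.~Nevyho\v{s}t\v{e}n\'y, P.~Novotn\'y and
V.~Un\v{c}ovsk\'y. Threshold UCT: Cost-constrained Monte Carlo tree search with
Pareto curves. In \emph{AAAI}, 2025. arXiv:2412.13962.

\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem{Li} Y.~Li et al. Agent-UCT: Upper confidence bounds applied to trees
for cost-aware agentic workflow optimization. arXiv:2607.24162, 2026.

\bibitem{LKLB} V.~Lis\'y, V.~Kova\v{r}\'ik, M.~Lanctot and B.~Bo\v{s}ansk\'y.
Convergence of Monte Carlo tree search in simultaneous move games. In
\emph{NIPS}, 2013. arXiv:1310.8613.

\bibitem{SXX} D.~Shah, Q.~Xie and Z.~Xu. Non-asymptotic analysis of Monte Carlo
tree search. arXiv:1902.05213, 2019.

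\bibitem{SV} D.~Silver and J.~Veness. Monte-Carlo planning in large POMDPs. In
\emph{NIPS}, 2010.

\end{thebibliography}

\appendix
\begin{center}{\Large Technical Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:anytime}}\label{app:anytime}

Fix $\omega$. Let $U_t$ be the function $U$ when the action at $h_t$ is
selected (for $t=N$, at the end of the execution), and put
$m_t=\max\{\beta_t,U_t(h_t)\}$. Searching only enlarges $G$, so
$U_{t+1}(h_{t+1})\le U_t(h_{t+1})$. We check that
$\E[m_{t+1}\mid h_t]\le m_t$ under each rule.
\begin{compactenum}[(i)]
\item Here $m_t=1$, and there is nothing to prove.
\item The definition of $U$ gives $\beta_{t+1}\ge U_t(h_{t+1})$. So
$m_{t+1}=\beta_{t+1}$, whose mean is at most $\beta_t$ by the constraint of the
linear program.
\item Here $m_{t+1}\le U_t(h_{t+1})$, whose mean is $U_t(h_t)$ by the choice of
the action.
\end{compactenum}
A bad leaf is not in $G$, so it has $m_N=1$. The probability of reaching one is
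therefore at most $\E[m_N]\le m_0=\max\{u,\alpha\}$. Averaging over $\omega$,
given the first search, finishes the proof.\qed

\section{Proof of Proposition~\ref{prop:printed}}

A disallowed action cannot reach $G$, so $U$ is attained with allowed actions.
Hence the linear program of rule (ii) still has a solution, and
Appendix~\ref{app:anytime} applies as it stands. Likewise, the least risk from
any node is attained by a persistent policy. So if we define $W$ using
persistent policies only, the feasible pairs do not change. These policies form
a compact set.

Lemma~\ref{lem:search} does not involve the closure. Once (a) holds, no good
leaf lies below a frontier node outside $G$, so the policies on the published
closure, extended arbitrarily, are exactly the persistent ones. The case
$\beta<1$ of Lemma~\ref{lem:step} therefore holds for the new $W$.

A persistent policy has risk less than $1$ from every node with a good leaf
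below it. Since $\alpha<1$, induction along the execution shows that $\beta<1$
at every such root. So the case $\beta=1$ arises only at roots with no good
leaf below them. There persistence is no restriction, and that case of
Lemma~\ref{lem:step} holds too. It also follows that $\sigma_{\omega,T}$ is
persistent at every node it reaches. The proof of Theorem~\ref{thm:main} now
applies within the persistent policies.\qed

\end{document}
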